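\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\def\T{^{\top}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Worst-Case Consensus Rates of Time-varying Multi-agent Systems from the Averaged Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider continuous-time consensus over undirected time-varying graphs. For bounded nonnegative weights, Anderson, Shi and Trumpf proved that exponential consensus is equivalent to joint connectivity. We give a sharp quantitative form of this theorem. Suppose that the weights are nonnegative, the weighted degrees never exceed $\Delta$, and the Laplacian averaged over any window of length $T$ has algebraic connectivity at least $\mu$. If $\mu\le\Delta$ and $\Delta T\ge5$, the best rate guaranteed for all network sizes is exactly $\Delta-\sqrt{\Delta^2-\theta^2/T^2}$, where $\theta\in(0,\pi]$ solves $\sin\theta/\theta=1-\mu/\Delta$. Round-robin schedules approach this rate. We then allow unbounded and negative weights, assuming that the Laplacian is positive semi-definite and that the nontrivial eigenvalues of its window averages lie in $[\mu,\Lambda]$. The best rate guaranteed for $N$ nodes is then asymptotic to $\mu/\big(1+(\Lambda T\ln N/(2\pi))^2\big)$ as $N\to\infty$. This determines the dependence on dimension that was left open by the bounds of Chitour, Mason and Prandi.
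\end{abstract}

\section{Introduction}

\subsection{Motivation}

Averaging over a network whose links come and go is a basic step in distributed control and estimation \cite{JLM,OM}. On a fixed undirected graph, its rate equals the algebraic connectivity. On time-varying graphs with bounded weights, the qualitative question is settled. Moreau \cite{Moreau} showed that joint connectivity gives exponential consensus. Anderson, Shi and Trumpf \cite{AST} used the observability theory of \cite{Anderson,MN} to prove that, for undirected graphs, the two properties are equivalent. Their theorem does not give a value for the rate.

Explicit estimates are of two kinds. Those derived from the connectivity of the graph deteriorate with the number of nodes; see \cite{MG,ABR,CCP}, and \cite{NOOT} for a discrete-time bound of the right order. Those derived from persistent excitation use the spectrum of the averaged system matrix \cite{SM,Anderson,CS}; see also \cite{BS} for a compactness argument. The closest result on optimality that we know is due to Chitour, Mason and Prandi \cite{CMP}. They consider $\dot y=-S(t)y$ in $\mathbb R^n$, with $S(t)\ge0$ and $aI\le\int_s^{s+T}S\,dt\le bI$ for all $s$, and place the worst decay rate $R$ in the range
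\begin{align}\label{eq:cmp}
\frac{Ca}{(1+nb^2)T}\le R\le\frac{C_0a}{(1+b^2)T},
\end{align}
where $C$ and $C_0$ are absolute constants.

In this paper we compute the worst rate exactly for networks of arbitrary size with bounded degrees, provided the window is not short. When only the window averages are bounded, we determine the dependence on $n$ in (\ref{eq:cmp}), including the leading constant. This dependence disappears if the weights are nonnegative.

\subsection{The Model}

The network has nodes $1,\dots,N$, where $N\ge2$, and their scalar states obey
\begin{align}\label{eq:sys}
\dot x_i(t)=\sum_{j\ne i}a_{ij}(t)\big(x_j(t)-x_i(t)\big),\qquad t\ge0.
\end{align}
We write this as $\dot x=-L(t)x$, where $L(t)$ is the Laplacian. The \emph{degree} of node $i$ is $\sum_{j\ne i}a_{ij}(t)$. Conditions at individual times are required only almost everywhere. The following assumption is in force except in Theorem \ref{thm:directed}.

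\medskip
\noindent{\bf Standing Assumption.} The weights $a_{ij}=a_{ji}$ are real and locally integrable, and $L(t)$ is positive semi-definite.
\medskip

We call the network \emph{nonnegative} if all $a_{ij}\ge0$, in which case $L(t)\ge0$ is automatic. For signed weights, $L(t)\ge0$ is the Negative-Link Assumption of \cite{AST}.

Let $\one$ be the all-one vector and $\Pi=I-\one\one\T/N$. The disagreement $y=\Pi x$ satisfies $\dot y=-L(t)y$, so its Euclidean norm is nonincreasing. For a window length $T>0$, put
$$
\bar L_s=\frac1T\int_s^{s+T}L(t)\,dt .
$$

\begin{definition}\label{def:conn}
Let $\mu>0$. The network is \emph{algebraically $(\mu,T)$-connected} if $\bar L_s\ge\mu\Pi$ for all $s\ge0$.
\end{definition}

\begin{definition}
The network reaches \emph{consensus with rate $\alpha>0$ and constant $\beta$} if every solution satisfies $\|y(t)\|\le\beta e^{-\alpha(t-s)}\|y(s)\|$ for all $t\ge s\ge0$. It \emph{achieves rate $\alpha$} if this holds for some $\beta$.
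\end{definition}

In \cite{AST}, a network is jointly $(\delta,T)$-connected if, for each $s$, the pairs with $\int_s^{s+T}a_{ij}\,dt\ge\delta$ form a connected graph. For a nonnegative network this is equivalent to Definition \ref{def:conn}, up to the constants. Indeed, joint $(\delta,T)$-connectivity allows $\mu T=2\delta(1-\cos(\pi/N))$, since a connected unweighted graph has algebraic connectivity at least $2(1-\cos(\pi/N))$ \cite{Fiedler}. Conversely, testing $\bar L_s\ge\mu\Pi$ on indicator vectors shows that every cut contains a pair of integrated weight at least $\delta=\mu T/N$.

\subsection{Main Results}

Our first result identifies the best rate that holds for all network sizes. Write $\sinc u=\sin u/u$, with $\sinc0=1$.

\begin{theorem}\label{thm:exact}
Let $0<\mu\le\Delta$ and $\Delta T\ge5$. Define $\theta\in(0,\pi]$ and $\alpha^\ast$ by
\begin{align}\label{eq:alpha}
\sinc\theta=1-\frac\mu\Delta,\qquad
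\alpha^\ast=\Delta-\sqrt{\Delta^2-\frac{\theta^2}{T^2}} .
\end{align}
\begin{itemize}
\item[(i)] Every algebraically $(\mu,T)$-connected network with $L(t)\le2\Delta I$ reaches consensus with rate $\alpha^\ast$ and an absolute constant $\beta_0$. In particular, this holds if the network is nonnegative with degrees at most $\Delta$.
\item[(ii)] For every $\alpha>\alpha^\ast$, there is a nonnegative, algebraically $(\mu,T)$-connected network with degrees at most $\Delta$ that does not achieve rate $\alpha$. Its weights are periodic and piecewise constant, and its graph is a matching at each time.
\end{itemize}
\end{theorem}

Since $\theta^2/\pi^2\le1-\sinc\theta\le\theta^2/6$ on $(0,\pi]$, we have
\begin{align}\label{eq:size}
\frac{3\mu}{(\Delta T)^2}\le\alpha^\ast\le\frac{\pi^2\mu}{(\Delta T)^2}.
\end{align}
The converse implication is elementary, and its constants are also independent of $N$.

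\begin{proposition}\label{prop:converse}
A network that reaches consensus with rate $\alpha$ and constant $\beta$ is algebraically $(\frac1{2T},T)$-connected for $T=\ln(2\beta)/\alpha$.
\end{proposition}

Bounded weights satisfy the conditions on $\Delta$ in Theorem \ref{thm:exact} once $\Delta$ is large enough. Hence Theorem \ref{thm:exact}(i) and Proposition \ref{prop:converse} contain the equivalence in \cite[Theorem 1]{AST}.

Next we remove the pointwise bound and keep only a two-sided integral condition, like the one through which the proof in \cite{AST} passes. For $0<\mu\le\Lambda$ and $T>0$, let $\mathcal C_N$ be the class of $N$-node networks, possibly signed, such that
$$
\mu\Pi\le\bar L_s\le\Lambda\Pi\qquad\text{for all }s\ge0 .
$$
Let $R_N$ be the supremum of the rates achieved by all members of $\mathcal C_N$.

\begin{theorem}\label{thm:signed}
Let $0<\mu\le\Lambda$, $T>0$, and $\ell_N=\frac1\pi\sum_{j=1}^{N-1}\frac1{2j-1}$.
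\begin{itemize}
\item[(i)] Every network in $\mathcal C_N$ reaches consensus with rate
$$
\alpha_N=\frac{\mu}{1+\mu\Lambda T^2/4+(\Lambda T\ell_N)^2}
$$
and constant $e^{\alpha_NT}\le e$.
\item[(ii)] As $N\to\infty$, uniformly in $\mu$, $\Lambda$ and $T$,
\begin{align}\label{eq:log}
R_N=\frac{\mu}{1+\big(\frac{\Lambda T}{2\pi}\ln N\big)^2}\Big(1+O\Big(\frac1{\ln N}\Big)\Big).
\end{align}
The upper bound is realized by smooth periodic Laplacians of rank one.
\item[(iii)] Every nonnegative network in $\mathcal C_N$ reaches consensus with rate $\mu/(1+\Lambda^2T^2)$ and constant $e$. As a rate valid for all $N$, this is optimal up to an absolute factor.
\end{itemize}
\end{theorem}

\subsection{Generalizations}

The same arguments give two further results.

\subsubsection{Balanced Directed Networks}

The rate $\alpha^\ast$ persists on balanced directed graphs if the connectivity level is raised from $\mu$ to $\mu+\alpha^\ast$. By (\ref{eq:size}), this is a relative increase of at most $\pi^2/(\Delta T)^2$.

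\begin{theorem}\label{thm:directed}
Let $\mu,\Delta,T,\alpha^\ast$ be as in Theorem \ref{thm:exact}. Let the weights be measurable and nonnegative, not necessarily symmetric, with $\sum_{j\ne i}a_{ij}(t)=\sum_{j\ne i}a_{ji}(t)\le\Delta$ for all $i$. If $\frac12(\bar L_s+\bar L_s\T)\ge(\mu+\alpha^\ast)\Pi$ for all $s\ge0$, then the network reaches consensus with rate $\alpha^\ast$ and constant $\beta_0$.
\end{theorem}

\subsubsection{Robust Consensus}

Add a disturbance, so that $\dot x=-L(t)x+w$, and start from $y(0)=0$. Let $\gamma_N$ be the supremum of $\|y\|_{L^2}/\|w\|_{L^2}$ over all networks in $\mathcal C_N$ and all nonzero $w\in L^2([0,\infty),\mathbb R^N)$.

\begin{theorem}\label{thm:gain}
As $N\to\infty$, uniformly in $0<\mu\le\Lambda$ and $T>0$,
$$
\gamma_N=\frac{1+\big(\frac{\Lambda T}{2\pi}\ln N\big)^2}{\mu}\Big(1+O\Big(\frac1{\ln N}\Big)\Big).
$$
\end{theorem}

\subsection{Some Remarks}

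Under a pointwise bound, the classical arguments for adaptive filters \cite{SM,Anderson} give a rate of order $\mu/(1+\Delta T)^2$. Theorem \ref{thm:exact} adds the exact value, and shows that nonnegativity of the weights does not improve it. Its proof combines integral quadratic constraints in the manner of \cite{MR}, with a multiplier chosen so that no loss occurs. The extremal networks follow the circle method for round-robin tournaments. They imitate a uniformly rotating regressor, which is a standard test case in adaptive filtering.

We do not determine the exact rate when $\Delta T<5$. Remark \ref{rem:short} places it between $\mu/(1+\Delta^2T^2)$ and $\mu$. Some restriction on $\Delta T$ is needed: for $\Delta T<\sqrt3$ and small $\mu$, formula (\ref{eq:alpha}) exceeds the rate $\mu$ of the fixed network $L=\mu\Pi$.

Every positive semi-definite matrix on $\one^\perp\cong\mathbb R^{N-1}$ is the restriction of a signed Laplacian. Thus Theorem \ref{thm:signed}(ii) determines $R$ in (\ref{eq:cmp}) asymptotically, with $n=N-1$, $a=\mu T$ and $b=\Lambda T$. Theorem \ref{thm:gain} does the same for Rantzer's problem on the $L^2$ gain, where \cite[Theorem 1.3]{CMP} gives lower and upper bounds of order $T(1+b^2)/a$ and $T(1+nb^2)/a$. The logarithm comes from triangular truncation, whose role in the Gauss--Seidel and Kaczmarz iterations, including logarithmic worst cases, was shown in \cite{Oswald,OZ}. Lemma \ref{lem:H}(b) below is a case of an inequality for Volterra operators from the theory of Gohberg and Krein \cite{GK}. We include a proof.

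Finally, the spectral form of Definition \ref{def:conn} matters for signed networks. The constant weights $a_{12}=a_{23}=2$, $a_{13}=-1$ give $L=vv\T\ge0$ with $v=(1,-2,1)\T$. The positive edges form a connected graph, yet $(1,0,-1)\T$ is an equilibrium. The signed extension in \cite[Theorem 4]{AST} therefore needs the spectral condition in place of the edgewise one.

\section{Proofs of Statements}

\subsection{Proof of Theorem \ref{thm:exact}}

A change of time unit multiplies $\Delta,\mu,\alpha^\ast$ and $1/T$ by the same factor. For part (i) we may therefore take $T=2$, so that $\Delta\ge5/2$. Put
$$
\alpha=\alpha^\ast,\quad k=2\Delta,\quad \omega=\theta/2,\quad
\kappa=k-\alpha=\Delta+\sqrt{\Delta^2-\omega^2},\quad p=k\kappa .
$$
Since $\alpha\kappa=\omega^2$, we have $p=\kappa^2+\omega^2\le2\kappa^2$. Since $\omega\le\pi/2$,
\begin{align}\label{eq:numbers}
\kappa\ge\frac{5+\sqrt{25-\pi^2}}2>4.444>\sqrt2\,\pi,\qquad
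\frac k{\kappa-\alpha}\le\Big(1-\frac{\pi^2}{25}\Big)^{-1/2}<\frac32 .
\end{align}
Let $f(t)=\cos\omega t$ for $|t|\le1$ and $f(t)=0$ otherwise. Then $f\ge0$, and
\begin{align}\label{eq:m}
m:=\int f^2\,dt=1+\sinc\theta=\frac{2(k-\mu)}k .
\end{align}
Define
$$
F(\nu)=\frac1m\int f(t)\cos\nu t\,dt,\qquad
\sigma=\frac1m\int_{-1}^1t^2\sinc(\theta t)\,dt .
$$
The Fourier transform of $f$ is $mF$. The proof rests on the following scalar inequality.

\begin{lemma}\label{lem:freq}
Let $c_0=\frac18\big(2/\pi^2-4/4.444^2\big)>0$. Then $\sigma p>4$, and for all real $\nu$,
$$
S(\nu):=\frac{\nu^2-\omega^2}{\kappa^2+\nu^2}-\frac{1-F(\nu)^2}{\sigma p}
\ \ge\ \frac{c_0\,(\nu^2-\omega^2)^2}{(\kappa^2+\nu^2)(1+\nu^2)} .
$$
\end{lemma}

\noindent{\it Proof.} We first show that $\sigma\ge2/\pi^2$. Let
$$
G(u)=\int_0^1t^2\sinc(ut)\,dt=\frac{\sin u-u\cos u}{u^3}.
$$
On $[0,\pi]$ this function is positive and decreasing, and $\sinc'u=-uG(u)$. Hence
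$$
G'(u)=-u\int_0^1t^4G(ut)\,dt\le-\frac{uG(u)}5 .
$$
It follows that $\pi^2G(u)-1-\sinc u$ has derivative at most $(1-\pi^2/5)uG(u)\le0$. It vanishes at $u=\pi$, so it is nonnegative on $[0,\pi]$. Thus $\sigma=2G(\theta)/(1+\sinc\theta)\ge2/\pi^2$, and (\ref{eq:numbers}) gives $\sigma p>4$.

Next, for $|u_0|\le\pi/2$ and all real $u$,
\begin{align}\label{eq:tangent}
\cos u\ge\cos u_0-\tfrac12(u^2-u_0^2)\sinc u_0 .
\end{align}
Indeed, the even function $\cos u+\frac12u^2\sinc u_0$ has derivative $u(\sinc u_0-\sinc u)$. This is negative for $0<u<|u_0|$ and positive for $u>|u_0|$, because $\sinc$ decreases on $[0,\pi]$ and is at most $1/\pi$ afterwards.

Write $r=\nu^2-\omega^2$, so that $\kappa^2+\nu^2=p+r$. Apply (\ref{eq:tangent}) with $u=\nu t$ and $u_0=\omega t$, multiply by $f(t)$, and integrate over $[-1,1]$. As $\cos(\omega t)\sinc(\omega t)=\sinc(\theta t)$, we obtain
$$
F(\nu)\ge1-\sigma r/2 .
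$$
If $r\le2/\sigma$, this gives $1-F^2\le\sigma r-\sigma^2r^2/4$, and therefore
$$
(p+r)S\ge\frac{r^2}{4p}\big(\sigma(p+r)-4\big)\ge\frac{r^2}8\Big(\sigma-\frac4{\kappa^2}\Big)\ge c_0r^2 .
$$
If $r>2/\sigma$, we use $1-F^2\le1$ and $\sigma p>4$ to get
$$
(p+r)S\ge r-\frac1\sigma-\frac r{\sigma p}\ge\frac r4\ge\frac{r^2}{4(1+\nu^2)} .
$$
Since $c_0<1/4$, the claim follows in both cases. \hfill$\square$

\medskip
\noindent{\bf Part (i).} The hypotheses survive a forward shift of time, so it suffices to compare $y(\tau)$ with $y_0=y(0)$ for a fixed $\tau>0$. Set
$$
M(t)=kI-L(t),\qquad \xi(t)=e^{\alpha t}y(t).
$$
Then $0\le M\le kI$. Let $\eta=M\xi$ and $q=\xi\T M\xi$ on $[0,\tau]$, and extend both by zero to $\mathbb R$. Note that $\eta\perp\one$, and that $\dot\xi=-\kappa\xi+\eta$ on $[0,\tau]$. Put
$$
Q=\int q\,dt,\qquad d\rho(\nu)=\frac1{2\pi}\|\hat\eta(\nu)\|^2d\nu ,
$$
where $\hat\eta(\nu)=\int e^{-\ii\nu t}\eta(t)\,dt$. We derive three relations between $Q$ and $\rho$.

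First, $M^2\le kM$ gives $\|\eta\|^2\le kq$. By Plancherel's theorem,
\begin{align}\label{eq:one}
\int d\rho\le kQ .
\end{align}

Second, fix $s\in\mathbb R$ and a unit vector $v\perp\one$. The set $I_s=[s-1,s+1]\cap[0,\tau]$ lies in a window of length $2$ contained in $[0,\infty)$. By connectivity and (\ref{eq:m}), $\int_{I_s}v\T Mv\,dt\le2(k-\mu)=km$. Also $(v\T\eta)^2\le(v\T Mv)\,q$ on $[0,\tau]$. The Cauchy--Schwarz inequality now gives
$$
\big(v\T(f*\eta)(s)\big)^2\le km\,(f^2*q)(s).
$$
Maximize over $v$, integrate over $s$, and divide by $m^2$. The result is
\begin{align}\label{eq:two}
\int F^2\,d\rho\le kQ .
\end{align}

Third, let $\zeta(t)=\int_{-\infty}^te^{-\kappa(t-s)}\eta(s)\,ds$, so that $\xi(t)=e^{-\kappa t}y_0+\zeta(t)$ on $[0,\tau]$. We have $\int\eta\T\zeta\,dt=\int\kappa(\kappa^2+\nu^2)^{-1}d\rho$. Since $\|\eta(t)\|\le ke^{\alpha t}\|y_0\|$, (\ref{eq:numbers}) gives $\int e^{-\kappa t}y_0\T\eta\,dt\le\frac32\|y_0\|^2$. Using $k\kappa=\kappa^2+\omega^2$, we find
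\begin{align}\label{eq:three}
kQ\le\int\Big(1-\frac{\nu^2-\omega^2}{\kappa^2+\nu^2}\Big)d\rho+\frac32k\|y_0\|^2 .
\end{align}

Add (\ref{eq:one}) and (\ref{eq:two}) with the positive weights $1-1/(\sigma p)$ and $1/(\sigma p)$, and compare with (\ref{eq:three}). This bounds $\int S\,d\rho$ by $\frac32k\|y_0\|^2$. In particular,
\begin{align}\label{eq:slack}
\int S\,d\rho\le2k\|y_0\|^2 .
\end{align}

It remains to extract a bound at time $\tau$. Let $u(t)=\int_{-\infty}^te^{-(t-s)}\zeta(s)\,ds$, whose Fourier transform is $\hat\eta/((1+\ii\nu)(\kappa+\ii\nu))$. Lemma \ref{lem:freq} and (\ref{eq:slack}) give
\begin{align}\label{eq:filter}
\int_{\mathbb R}\|\ddot u+\omega^2u\|^2dt\le\frac{2k}{c_0}\|y_0\|^2 .
\end{align}
The input $\eta$ vanishes after $\tau$. Hence, for some constant vector $v$ and all $t>0$,
$$
(\ddot u+\omega^2u)(\tau+t)=\frac{p}{1-\kappa}\,\zeta(\tau)e^{-\kappa t}+ve^{-t}.
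$$
In $L^2(0,\infty)$, the squared distance from $e^{-\kappa t}$ to the multiples of $e^{-t}$ is
$$
\frac1{2\kappa}-\frac2{(\kappa+1)^2}=\frac{(\kappa-1)^2}{2\kappa(\kappa+1)^2}.
$$
As $p=k\kappa$ and $k\ge\kappa>1$, the left side of (\ref{eq:filter}) is therefore at least
$$
\frac{k^2\kappa}{2(\kappa+1)^2}\|\zeta(\tau)\|^2\ge\frac k8\|\zeta(\tau)\|^2 .
$$
Thus $\|\zeta(\tau)\|\le4c_0^{-1/2}\|y_0\|$, and
$$
e^{\alpha\tau}\|y(\tau)\|=\|\xi(\tau)\|\le\beta_0\|y_0\|,\qquad \beta_0:=1+4c_0^{-1/2}.
$$
For a nonnegative network, $L\le2D$, where $D$ is the diagonal matrix of degrees. This gives the last sentence of (i).

\medskip
\noindent{\bf Part (ii).} We return to general $T$. Let $N$ be an odd prime, and let $J$ be the least integer in $\{1,\dots,N\}$ with
\begin{align}\label{eq:J}
\frac{\sinc(\pi J/N)}{\sinc(\pi/N)}\le1-\frac\mu\Delta .
\end{align}
Such an integer exists because the left side vanishes at $J=N$. Since $\sinc$ is continuous and strictly decreasing on $[0,\pi]$, we have $\pi J/N\to\theta$ as $N\to\infty$. Put $h=T/J$. Then $h\to0$ and $\pi/(Nh)\to\theta/T$.

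Label the nodes by $\mathbb Z_N$. During the slot $[jh,(j+1)h)$, join each node $i$ to the node $j-i$ with weight $\Delta$, leaving idle the one node with $2i=j$. The graph is a matching, and $L=\Delta(I-P_j)$, where $(P_jx)_i=x_{j-i}$.

The space $\one^\perp$ is the orthogonal sum of the planes
$$
E_l=\Big\{\big(\operatorname{Re}(c\,e^{2\pi\ii li/N})\big)_{i\in\mathbb Z_N}:c\in\mathbb C\Big\},\qquad 1\le l\le\frac{N-1}2 .
$$
On $E_l$ the Euclidean norm is a constant multiple of $|c|$, and $P_j$ acts by $c\mapsto e^{-2\pi\ii lj/N}\bar c$.

Because $N$ is prime, $J$ consecutive values of $j$ give $J$ distinct $N$th roots of unity $e^{-2\pi\ii lj/N}$. Their sum has modulus at most $\sin(\pi J/N)/\sin(\pi/N)$, since the $J$ roots with the largest projections on any given direction can be taken adjacent on the circle. By (\ref{eq:J}), the average of $J$ consecutive matrices $P_j$ has norm at most $1-\mu/\Delta$ on $\one^\perp$. The average over an arbitrary window of length $T=Jh$ is a convex combination of two such averages. Hence
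\begin{align}\label{eq:robin}
\mu\Pi\le\bar L_s\le(2\Delta-\mu)\Pi\qquad\text{for all }s\ge0 .
\end{align}

On $E_1$ we have $P_j=U^{-j}P_0U^j$, where $U$ is the rotation $c\mapsto e^{\ii\pi/N}c$. The transition matrix on $E_1$ over the first $j$ slots is therefore
$$
e^{-\Delta jh}\,U^{-j}\big(Ue^{\Delta hP_0}\big)^j .
$$
The $2\times2$ matrix $Ue^{\Delta hP_0}$ has determinant one, and half its trace equals
$$
\cos(\pi/N)\cosh(\Delta h)=1+\frac{h^2}2\Big(\Delta^2-\frac{\theta^2}{T^2}+o(1)\Big).
$$
As $\Delta T>\theta$, for large $N$ it has a real eigenvalue $e^{g_Nh}$ with $g_N\to\sqrt{\Delta^2-\theta^2/T^2}$. A corresponding eigenvector gives a solution with
$$
\|y(jh)\|=e^{-(\Delta-g_N)jh}\|y(0)\|>0\qquad\text{for all }j\ge0 .
$$
Since $\Delta-g_N\to\alpha^\ast$, any given rate above $\alpha^\ast$ fails for all large primes $N$. This proves Theorem \ref{thm:exact}.

\subsection{Proof of Proposition \ref{prop:converse}}

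Take $v\perp\one$ and the solution with $y(s)=v$. Then
$$
\frac d{dt}\|y-v\|^2=-2\Big(y-\frac v2\Big)\T L\Big(y-\frac v2\Big)+\frac12v\T Lv\le\frac12v\T Lv .
$$
The choice of $T$ gives $\|y(s+T)\|\le\|v\|/2$. Hence $\frac14\|v\|^2\le\|y(s+T)-v\|^2\le\frac T2v\T\bar L_sv$, as required.

\subsection{Proof of Theorem \ref{thm:signed}}

Write $a=\mu T$ and $b=\Lambda T$, and consider one window, which we shift to $[0,T]$. Let $V(t)=L(t)^{1/2}$. On $L^2([0,T],\mathbb R^N)$ define
$$
(Hz)(t)=\frac12V(t)\int_0^T\sgn(t-s)V(s)z(s)\,ds .
$$
This operator is skew-adjoint, and it is bounded because $V$ is square integrable.

\begin{lemma}\label{lem:H}
{\rm(a)} If $L(t)\le\operatorname{diag}(c_1(t),\dots,c_N(t))$ and $\int_0^Tc_i\,dt\le d$ for all $i$, then $\|H\|\le d/\pi$.

{\rm(b)} If $\int_0^TL\,dt\le b\Pi$, then $\|H\|\le b\ell_N$.
\end{lemma}

\noindent{\it Proof.} The norm of $H$ is the supremum of $|\langle z,Hz\rangle|$ over complex $z$ with $\|z\|_{L^2}=1$. By density we may assume $z(t)\ne0$ almost everywhere. With $g=Vz$,
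$$
\langle z,Hz\rangle=\sum_{i=1}^NB(g_i),\qquad
B(g_i):=\frac12\iint\sgn(t-s)\overline{g_i(t)}g_i(s)\,ds\,dt .
$$
Let $H_0$ be the operator on $L^2[0,1]$ with kernel $\frac12\sgn(u-u')$. The functions $\varphi_j(u)=e^{\ii\pi(2j-1)u}$, $j\in\mathbb Z$, form an orthonormal basis, and integration gives $H_0\varphi_j=\varphi_j/(\ii\pi(2j-1))$.

Given a positive function $c$ with $\int_0^Tc\,dt=1$, put $u(t)=\int_0^tc$ and $\psi_i(u(t))=g_i(t)/c(t)$. This change of variable yields
\begin{align}\label{eq:clock}
B(g_i)=\langle\psi_i,H_0\psi_i\rangle,\qquad \|\psi_i\|_{L^2}^2=\int_0^T\frac{|g_i|^2}c\,dt .
\end{align}

For (a), we may assume $c_i>0$, by adding a small constant and then letting it tend to zero. Apply (\ref{eq:clock}) to each $i$ separately, with $c$ proportional to $c_i$. This gives $|B(g_i)|\le\frac d\pi\int|g_i|^2/c_i\,dt$. The inequality $V^2\le\operatorname{diag}(c_i)$ implies $\sum_i|g_i(t)|^2/c_i(t)\le\|z(t)\|^2$, and (a) follows by summation.

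For (b), use the same function $c(t)=\|z(t)\|^2$ for all $i$, and let $\psi=(\psi_1,\dots,\psi_N)\T$. Then
$$
\int_0^1\psi\psi^*\,du=\int_0^T\frac{Vzz^*V}{\|z(t)\|^2}\,dt\le\int_0^TL\,dt\le b\Pi .
$$
The numbers $m_j=\|\int_0^1\overline{\varphi_j}\,\psi\,du\|^2$ therefore satisfy $m_j\le b$ by Cauchy--Schwarz, and $\sum_jm_j\le(N-1)b$ by Parseval. Moreover,
$$
\ii\langle z,Hz\rangle=\sum_{j\in\mathbb Z}\frac{m_j}{\pi(2j-1)} .
$$
Under these constraints, the positive terms sum to at most $b\ell_N$, and the negative terms to at least $-b\ell_N$. \hfill$\square$

\medskip
\noindent{\bf Part (i).} Let $y_0=y(0)$, $y_1=y(T)$, $\bar y=(y_0+y_1)/2$ and $z=Vy$. From $\dot y=-Vz$ we get
$$
\|y_0\|^2-\|y_1\|^2=2\|z\|_{L^2}^2,\qquad
\|y_0-y_1\|^2\le b\|z\|_{L^2}^2,\qquad
V\bar y=z+Hz .
$$
The last identity comes from averaging the expressions $y(t)=y_0-\int_0^tVz$ and $y(t)=y_1+\int_t^TVz$.

Let $\chi$ be any upper bound for $\|H\|$. Since $\langle z,Hz\rangle=0$ for real $z$,
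$$
(1+\chi^2)\|z\|_{L^2}^2\ge\|V\bar y\|_{L^2}^2\ge a\|\bar y\|^2
=\frac a2\big(\|y_0\|^2+\|y_1\|^2\big)-\frac a4\|y_0-y_1\|^2 .
$$
Combining these relations gives $\|y_0\|^2-\|y_1\|^2\ge\varepsilon(\|y_0\|^2+\|y_1\|^2)$, where
\begin{align}\label{eq:eps}
\varepsilon=\frac a{1+ab/4+\chi^2}\le\frac a{1+a^2/4}\le1 .
\end{align}
As $(1-\varepsilon)/(1+\varepsilon)\le e^{-2\varepsilon}$, we obtain $\|y_1\|\le e^{-\varepsilon}\|y_0\|$. If $\chi$ is valid for every window, then iteration and the monotonicity of $\|y\|$ give consensus with rate $\varepsilon/T$ and constant $e^\varepsilon$. Lemma \ref{lem:H}(b) allows $\chi=b\ell_N$, which proves (i).

\begin{remark}\label{rem:short}
Suppose that the network is algebraically $(\mu,T)$-connected, $\mu\le\Delta$ and $L(t)\le2\Delta I$, with no condition on $\Delta T$. By Lemma \ref{lem:H}(a), we may take $b=2\Delta T$ and $\chi=2\Delta T/\pi$ in (\ref{eq:eps}). Since $1/2+4/\pi^2<1$, the network achieves rate $\mu/(1+\Delta^2T^2)$.
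\end{remark}

\noindent{\bf Part (ii).} We have $\ell_N=\frac1{2\pi}\ln N+O(1)$ and $a\le b$. Thus $\alpha_N$ has the asymptotic form (\ref{eq:log}), which gives the lower bound for $R_N$.

For the upper bound, scale time so that $T=1$, and put $n=N-1$. For $0\le j\le n-1$, let
$$
\omega_j=2\pi\Big(j-\frac{n-1}2\Big),\qquad
b_j=\begin{cases}a,& j\in\{0,n-1\},\\ b,&\text{otherwise.}\end{cases}
$$
Fix an orthonormal basis of $\one^\perp$. Let $v(t)\in\one^\perp$ have the two coordinates $\sqrt{2b_j}\cos\omega_jt$ and $\sqrt{2b_j}\sin\omega_jt$ for each $\omega_j>0$, and the coordinate $\sqrt{b_j}$ if $\omega_j=0$. Then $L=vv\T$ is a smooth periodic signed Laplacian.

The frequencies and the numbers $b_j$ are symmetric about the frequency zero. So, after complexification, a constant unitary change of coordinates turns $v(t)$ into $(\sqrt{b_j}e^{\ii\omega_jt})_j$. In these coordinates $\bar L_s=\operatorname{diag}(b_j)$ for every $s$, and the network belongs to $\mathcal C_N$.

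Define
$$
\Gamma(\lambda)=\sum_{j=1}^{n-1}\frac{b_j}{\lambda+2\pi\ii j}.
$$
Suppose that $0<|\lambda|\le1$ and $1+a/\lambda+\Gamma(\lambda)=0$. Substitution shows that
\begin{align}\label{eq:mode}
y_j(t)=\frac{\sqrt{b_j}}{\lambda+2\pi\ii j}\,e^{(\lambda+2\pi\ii j)t},\qquad 0\le j\le n-1,
\end{align}
solves $\dot y=-vv^*y$. Its norm is proportional to $e^{t\operatorname{Re}\lambda}$. Hence $\operatorname{Re}\lambda\le0$. Passing to real and imaginary parts in the original coordinates, we see that no rate above $-\operatorname{Re}\lambda$ is achieved.

To find such a $\lambda$, note that $\Gamma(0)=-\ii h_0$, where
$$
h_0=\sum_{j=1}^{n-1}\frac{b_j}{2\pi j}=\frac b{2\pi}\big(\ln N+O(1)\big).
$$
For $|\lambda|\le1$,
$$
|\Gamma(\lambda)-\Gamma(0)|\le b\sum_{j\ge1}\frac1{2\pi j(2\pi j-1)}\le b .
$$
Once $N$ exceeds an absolute constant, $h_0\ge2b$. On the closed unit disc we then have
$$
|1+\Gamma(\lambda)|\ge\sqrt{1+h_0^2}-b\ge b\ge a .
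$$
Thus $\lambda\mapsto-a/(1+\Gamma(\lambda))$ maps this disc continuously into itself. By Brouwer's theorem it has a fixed point, which is nonzero and solves the required equation.

Since $\operatorname{Re}\lambda\le0$, each term of $\Gamma(\lambda)$ has nonpositive real part. Consequently,
\begin{align}\label{eq:slow}
-\operatorname{Re}\lambda=\frac{a\,(1+\operatorname{Re}\Gamma(\lambda))}{|1+\Gamma(\lambda)|^2}
\le\frac a{1+h_0^2}\Big(1-\frac b{h_0}\Big)^{-2}.
\end{align}
The right side has the form (\ref{eq:log}), with absolute implied constants. This proves (ii).

\medskip
\noindent{\bf Part (iii).} For a nonnegative network, $L\le2D$. The integral of each degree over a window is a diagonal entry of $T\bar L_s$, and so is at most $b$. Lemma \ref{lem:H}(a) allows $\chi=2b/\pi$ in (\ref{eq:eps}). Since $ab/4+4b^2/\pi^2\le b^2$, the stated rate and constant follow.

For optimality, suppose first that $\Lambda T<10$. The fixed network $L=\mu\Pi$ has rate exactly $\mu$, which is at most $101\mu/(1+\Lambda^2T^2)$. If $\Lambda T\ge10$, take $\Delta=(\mu+\Lambda)/2$, so that $\mu\le\Delta$ and $\Delta T\ge5$. By (\ref{eq:robin}), the round-robin networks belong to $\mathcal C_N$. They rule out every rate above $\alpha^\ast$, and $\alpha^\ast\le4\pi^2\mu/(\Lambda T)^2$ by (\ref{eq:size}). This completes the proof of Theorem \ref{thm:signed}.

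\subsection{Proof of Theorem \ref{thm:directed}}

We keep the notation of the proof of Theorem \ref{thm:exact}(i), with $T=2$. The matrix $P=I-L/\Delta$ is doubly stochastic, so $\|P\|\le1$. Hence $\one^\perp$ is invariant, $\|y\|$ is nonincreasing, and $M=\Delta(I+P)$ satisfies
$$
\|Mv\|^2\le k\,v\T Mv,\qquad \|M\T v\|^2\le k\,v\T Mv\qquad\text{for all }v .
$$
Thus (\ref{eq:one}) and (\ref{eq:three}) hold as before.

To replace (\ref{eq:two}), take a unit vector $v\perp\one$. On $[0,\tau]$ we have $(v\T\eta)^2\le k(v\T Mv)\|\xi\|^2$. Since $m\le2$, the connectivity hypothesis gives
$$
\int_{I_s}v\T Mv\,dt\le2(k-\mu-\alpha)=km-2\alpha\le\kappa m .
$$
The argument that led to (\ref{eq:two}) now yields
$$
\int F^2d\rho\le k\kappa\int_0^\tau\|\xi\|^2dt\le kQ+\frac k2\|y_0\|^2 .
$$
The last step uses $q=\kappa\|\xi\|^2+\frac12\frac d{dt}\|\xi\|^2$ on $[0,\tau]$. The extra term raises the bound on $\int S\,d\rho$ by at most $\frac k2\|y_0\|^2$. So (\ref{eq:slack}) still holds, and the rest of the proof is unchanged.

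\subsection{Proof of Theorem \ref{thm:gain}}

The disagreement satisfies $\dot y=-Ly+\Pi w$. By Theorem \ref{thm:signed}(i), variation of constants and Young's convolution inequality,
$$
\gamma_N\le\frac{e^{\alpha_NT}}{\alpha_N},\qquad
\alpha_NT\le\frac b{1+b^2\ell_N^2}\le\frac1{2\ell_N}.
$$
Since $\alpha_N$ has the form (\ref{eq:log}), this is the required upper bound.

For the lower bound, take the rank-one network from the proof of Theorem \ref{thm:signed}(ii), with $T=1$ and $w\perp\one$. Complexification does not change the gain. Neither does the unitary substitution $\tilde y_j=e^{-2\pi\ii jt}y_j$, $\tilde w_j=e^{-2\pi\ii jt}w_j$. It gives the time-invariant system
$$
\dot{\tilde y}=K\tilde y+\tilde w,\qquad K=-\operatorname{diag}(2\pi\ii j)-v(0)v(0)^* .
$$
The matrix $K$ is Hurwitz by Theorem \ref{thm:signed}(i), and it has the eigenvalue $\lambda$ by (\ref{eq:mode}). The gain is therefore
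$$
\sup_{\nu\in\mathbb R}\|(\ii\nu I-K)^{-1}\|\ge\frac1{|\operatorname{Re}\lambda|},
$$
and (\ref{eq:slow}) finishes the proof.

\section{Conclusions}

We have given a quantitative form of the equivalence between joint connectivity and exponential consensus. For nonnegative undirected networks with degrees at most $\Delta$, averaged algebraic connectivity at least $\mu\le\Delta$, and $\Delta T\ge5$, the best rate valid for all sizes is (\ref{eq:alpha}). When only window averages are bounded, nonnegative networks keep a size-independent rate, whereas signed networks with positive semi-definite Laplacians follow the logarithmic law (\ref{eq:log}) as $N\to\infty$. We also obtained a rate for balanced directed networks and the asymptotic worst-case disturbance gain. The exact rates for $\Delta T<5$ and for balanced directed networks with bounded degrees are not determined here.

\end{document}
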